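# How Many Neighbors Can an Embedding Preserve? Optimal Exponents from Conformal Curvature

Claude

*Autonomous unpublished manuscript*

Landmark methods unwrap curved manifolds by tearing them, but the smallest damage that any method must do has remained unknown. This paper determines it for samples of size $n$ from a closed $d$-dimensional manifold, embedded in $\mathbb R^d$ in an arbitrary way. Let $r\asymp(k/n)^{1/d}$, and let $\varepsilon^*$ be the least $\varepsilon$ such that a fraction $1-\varepsilon$ of the points can each keep a fraction $1-\varepsilon$ of their $k$ nearest neighbors. For $\sqrt{n\log n}\ll k\ll n$ there are exactly three cases. If the manifold is locally conformally flat, then $\varepsilon^*\asymp r$. Otherwise $\varepsilon^*=r^{3/4+o(1)}$ when $d=3$, and $\varepsilon^*=r^{2/3+o(1)}$ when $d\ge4$. If neighbors must be retrieved with one common radius, the optimal mean loss has order $r^{2/3}$ on every nonflat manifold. A landmark algorithm with nearly linear running time attains the exponent $2/3$.

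## 1. Introduction

Isomap [1] and its landmark version [2] are designed for manifolds isometric to convex Euclidean regions. Liang, Qiao, and Xu [3] sought a method that is equally fast and represents more manifolds. Their EL-Isomap places each point by means of nearby landmarks, and in their experiments it opens a cylinder and a sphere. Tearing also appears in [4], and in the compromise between trustworthiness and continuity of [5]. These works raise two questions. How well can a curved manifold be represented once tears are permitted? Can a fast landmark method reach that limit?

Existing theory addresses other situations. The error bounds for landmark Isomap in [6] and the minimax theory in [7] assume an isometry onto a convex region. The ordinal embedding theory of [8] assumes Euclidean data. The precision and recall bounds of [9] concern continuous maps into a dimension below that of the data, and [10] gives sufficient conditions for differentiable embeddings to preserve neighborhoods. Distortion without tears is classical in cartography [11], and cuts in surfaces are optimized numerically in [12]. We know of no earlier matching bounds for arbitrary embeddings of curved manifolds.

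We measure quality by the overlap of nearest neighbor sets [13] and make three contributions. First, the optimal exponent is found for every closed manifold, and it is decided by the Weyl and Cotton tensors. Second, a patchwise landmark method is shown to attain the optimal exponent whenever the Weyl tensor is nonzero. Under a common retrieval radius it is optimal up to a constant on every nonflat manifold. Third, the main lower bound rests on an extension theorem: in dimension $d\ge3$, nearly conformal maps extend across arbitrarily arranged holes, almost up to the number of holes needed to disconnect the domain.

Section 2 gives the algorithm, the theorems, and the upper bounds. Section 3 turns an accurate embedding into a smooth map with holes, and Section 4 fills the holes. Section 5 proves the lower bounds. Sections 6 and 7 contain a discussion and the conclusion.

## 2. From EL-Isomap to Optimal Embeddings

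### 2.1. Setting

Let $M\subset\mathbb R^D$ be a smooth, compact, connected manifold without boundary, of dimension $d\ge2$. Its metric is $g$ and its geodesic distance is $\operatorname{dist}$. Let $x_1,\dots,x_n$ be independent uniform points on $M$. Let $\mathcal N_i$ index the $k$ nearest neighbors of $x_i$, in either the Euclidean or the geodesic distance. Write $B_s$ for the ball of radius $s$ about $0\in\mathbb R^d$, and define $r$ and $\zeta$ by
$$|B_1|\,r^d=\frac kn\operatorname{vol}M,\qquad \zeta=r^2+\Big(\frac{\log n}{k}\Big)^{1/d}.$$
Positive constants $c,C$ may depend on $M$ and change from line to line. They never depend on $n$, $k$, or the embedding.

If $\zeta\le c$, Chernoff's inequality and a union bound give the following properties with probability at least $1-1/n$. We assume them throughout.

- **(S1)** $\mathcal N_i$ contains every $j\ne i$ with $\operatorname{dist}(x_i,x_j)\le(1-C\zeta)r$, and no $j$ with $\operatorname{dist}(x_i,x_j)\ge(1+C\zeta)r$.
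- **(S2)** Every ball of radius $t\in[C\zeta r,\operatorname{diam}M]$ contains between $cnt^d$ and $Cnt^d$ sample points.

An *embedding* is any choice of points $y_i\in\mathbb R^d$ and retrieval radii $\rho_i\ge0$. Put
$$\widehat{\mathcal N}_i=\{j\ne i:|y_j-y_i|<\rho_i\},\qquad \ell_i=\min\Big\{1,\frac{|\mathcal N_i\,\triangle\,\widehat{\mathcal N}_i|}{2k}\Big\}.$$
The *standard radius* is the distance from $y_i$ to its $(k+1)$st nearest neighbor. With that choice and no ties, $1-\ell_i$ is the usual $k$-nearest-neighbor recall. Minimizing over all embeddings, define
$$\tau^*(\varepsilon)=\min\frac{\#\{i:\ell_i>\varepsilon\}}n,\qquad \varepsilon^*=\inf\{\varepsilon:\tau^*(\varepsilon)\le\varepsilon\},\qquad L^*=\min\frac1n\sum_i\ell_i .$$
Our lower bounds allow arbitrary radii, and our upper bounds on these three quantities hold with standard radii. Let $L^*_=$ be the least mean loss when all $\rho_i$ are equal.

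### 2.2. Algorithm of Patchwise Landmark Embedding

As in [3], each point is placed using only nearby landmarks. Here the landmark subsets are also embedded independently of one another.

*Input.* The sample, the dimension $d$, and a width $w$ with $Cr\le w\le c$.

*Output.* Points $y_1,\dots,y_n\in\mathbb R^d$.

*Step 1.* Choose a maximal $w$-separated set of sample points as centers. Form cells by assigning each point to its nearest center, using Euclidean distances.

*Step 2.* In each cell take the center as a landmark. Add $d$ more landmarks from the cell, each farthest from the affine span of the previous ones.

*Step 3.* Embed each cell by landmark MDS [2], using Euclidean distances to its $d+1$ landmarks. This amounts to orthogonal projection onto their affine span.

*Step 4.* Translate the embedded cells to mutual distance at least $1$.

### 2.3. Optimal Representational Capability

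Define the *order* of $M$ by
$$m=\begin{cases}2,& d\ge4\text{ and the Weyl tensor is not identically zero},\\ 3,& d=3\text{ and the Cotton tensor is not identically zero},\\ \infty,&\text{otherwise.}\end{cases}$$
By the Weyl–Schouten theorem and the existence of isothermal coordinates, $m=\infty$ exactly when $M$ is locally conformally flat. This includes every surface.

**Theorem 1 (trade-off between tearing and distortion).** *Fix $\gamma\in(0,1)$. There are $c,C>0$, depending on $M$ and $\gamma$, such that for $C(r+\zeta)\le\varepsilon\le c$,*
$$\tau^*(\varepsilon)\le C\,r\varepsilon^{-1/m}.$$
*If $m<\infty$, then also*
$$\tau^*(\varepsilon)\ge c\,\big(r\varepsilon^{-1/m}\big)^{1+\gamma}.$$

**Theorem 2 (mean loss).** *If $\zeta\le cr$, then $L^*\ge cr$ for every $M$. If in addition $m=\infty$, then $L^*\le Cr$.*

**Corollary 3 (the three exponents).** *If $k\ge C\sqrt{n\log n}$ and $k/n\to0$, then*
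$$\varepsilon^*\asymp r\quad(m=\infty),\qquad \varepsilon^*=r^{3/4+o(1)}\quad(m=3),\qquad \varepsilon^*=r^{2/3+o(1)}\quad(m=2).$$

*Proof.* The hypotheses give $\zeta\le cr$. The function $\tau^*$ is nonincreasing, so Theorem 1 gives every assertion except the lower bound for $m=\infty$. That bound follows from Theorem 2 and $L^*\le2\varepsilon^*$. ∎

**Theorem 4 (common radius).** *If $M$ is not flat and $\zeta\le cr^{2/3}$, then $L^*_=\asymp r^{2/3}$. If $M$ is flat and $\zeta\le cr$, then $L_=^*\asymp r$.*

### 2.4. Accuracy and Computational Complexity

*Proof of the upper bounds in Theorems 1, 2, and 4.* (i) Call a sample point *interior* if all sample points within Euclidean distance $10r$ belong to its cell. Any other point lies within $10r$ of the bisector between its center and another center at distance between $w$ and $3w$. There are $O(w^{-d})$ such pairs of centers. The normal to each bisector makes an angle $O(w)$ with the nearby tangent spaces, so each pair accounts for volume $O(rw^{d-1})$. By (S2), the fraction of noninterior points is $O(r/w)$.

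(ii) Suppose that each cell is mapped by a $2$-bi-Lipschitz map $\varphi$ satisfying
$$|\varphi(x')-\varphi(x)|=\lambda(x)\operatorname{dist}(x,x')\,(1+O(\beta))\qquad\text{for }|x-x'|\le10r,\tag{1}$$
and that the images are separated as in Step 4. At an interior point, (S1) and (S2) show that the standard radius is $\lambda(x_i)r(1+O(\beta+\zeta))$. Thus $\mathcal N_i\triangle\widehat{\mathcal N}_i$ lies in a shell of thickness $O((\beta+\zeta)r)$, and $\ell_i\le C(\beta+\zeta)$. If $\lambda\equiv1$, the same bound holds with $\rho_i=r$.

(iii) A cell contains all sample points within $w/2$ of its center. By (S2), each landmark chosen in Step 2 is therefore at distance at least $cw$ from the previous span. Chords in the cell make an angle $O(w)$ with the tangent space at the center, and hence with the landmark span. Step 3 thus gives (1) with $\lambda=1$ and $\beta=w^2$. The choice $w=c\varepsilon^{1/2}$ proves the bound for $m=2$. The choice $w=r^{1/3}$ gives mean loss $O(r^{2/3})$ with a common radius.

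(iv) If $d=3$, choose a conformal factor whose Hessian cancels the Schouten tensor at the center. In dimension three this cancels the whole curvature tensor there. In normal coordinates for the new metric,
$$g=e^{2\sigma}\big(I+O(|x|^3)\big),\qquad\sigma(0)=0,\tag{2}$$
with uniform bounds. These coordinates give (1) with $\beta=w^3+r$, and we take $w=c\varepsilon^{1/3}$.

If $m=\infty$, take $w$ to be a small constant and use rescaled conformal charts, for which $\beta=r$. If $M$ is flat, use isometric charts, for which $\lambda=1$. ∎

Since $M$ is doubling, Step 1 can be performed with $O(n)$ distance evaluations per dyadic scale [14]. The other steps cost $O(Dn)$, so the algorithm runs in time $O(Dn\log n)$.

## 3. The Local Structure of an Accurate Embedding

Given a map $f$ and a radius function $\rho\ge0$, call an ordered pair $(x,x')$ *faithful* if
$$|x-x'|<1\iff|f(x)-f(x')|<\rho(x).$$
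We use Tyszka's finite Beckman–Quarles theorem [15]: if $d\ge2$ and $|x-x'|$ is rational, there is a finite set $S\subset\mathbb R^d$ containing $x,x'$ such that every map $S\to\mathbb R^d$ preserving unit distances preserves $|x-x'|$.

**Lemma 5 (local similarity).** *For $d\ge2$ and $\kappa\in(0,\frac12)$ there are $R,c,C$ with the following property. Let $G\subset B_R$ satisfy $|B_R\setminus G|\le c$, and let $f:G\to\mathbb R^d$ and $\rho:G\to[0,\infty)$ be measurable. Suppose the unfaithful pairs in $G^2$ have measure at most $\eta\in(0,c]$. Then some similarity $S$, of ratio $\lambda$, satisfies*
$$|S^{-1}f(x)-x|+|\rho(x)/\lambda-1|\le C\eta\tag{3}$$
*outside a fraction $\kappa$ of $B_{10}$.*

*Proof.* Suppose not. Take counterexamples $(G_j,f_j,\rho_j,\eta_j)$ with $R=C=2^j$ and $c=2^{-j}$, extended arbitrarily to $\mathbb R^d$. Let $\sigma_j$ be the infimum of the bounds achievable in (3). Then $\sigma_j/\eta_j\to\infty$.

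Below, $\xi$ denotes a unit vector. A measurable function with $u(x+\xi)=u(x)$ for almost every $(x,\xi)$ is constant, because its periods form a closed group containing the sphere.

(i) *Independence.* Suppose maps $Z_j$ generate a Young measure $(\nu_x)$, and let $t_j\to0$. Then the pairs $(Z_j(x),Z_j(x+(1+t_j)\xi))$, as functions of $(x,\xi)$, generate $\nu_x\otimes\nu_{x+\xi}$. Indeed, a smooth density on the sphere has Fourier transform tending to zero at infinity. Convolution with its dilates by $1+t_j$ therefore turns bounded weakly convergent sequences into sequences converging in $L^2_{\rm loc}$. This proves the assertion for product test functions, which suffices.

If $s_j\to0$ and $\eta_j/s_j\to0$, Fubini's theorem gives $t_j^-\in(-s_j,0)$ and $t_j^+\in(0,s_j)$ for which the set of unfaithful $(x,\xi)$ has locally vanishing measure. We apply independence to both sequences.

(ii) *Convergence to a similarity.* By the Borel–Cantelli lemma, almost every pair is eventually faithful. For almost every pair with $|x-x'|<1$, choose a generic $x''$ with $|x''-x'|<1<|x''-x|$. Eventually
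$$\rho_j(x)\le|f_j(x)-f_j(x'')|<2\rho_j(x').$$
Normalize $f_j(x_0)=0$ and $\rho_j(x_0)=1$ at a generic point $x_0$. Chaining shows that $(f_j,\log\rho_j)$ is locally bounded in measure. Pass to a subsequence for which $(f_j,\rho_j)$ generates a Young measure $(\nu_x)$.

By (i), for almost every $(x,\xi)$, independent draws $(y,\rho)$ from $\nu_x$ and $(y',\rho')$ from $\nu_{x+\xi}$ satisfy $|y-y'|=\rho$. By symmetry this also equals $\rho'$. Hence $\rho$ is deterministic and constant, and we rescale it to $1$.

Move Tyszka's finite set by a generic rigid motion and draw independently at its points. This gives $|y-y'|=t$ for draws at $x$ and $x+t\xi$, for every rational $t>0$. Continuity of translation in measure extends this to all $t\ge0$. The case $t=0$ shows that $\nu_x$ is a point mass. The limit map preserves almost all distances, so it is an isometry.

Consequently $\sigma_j\to0$. Renormalize by similarities achieving the bound $2\sigma_j$ in (3). Then $f_j\to\mathrm{id}$ and $\rho_j\to1$ locally in measure.

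(iii) *Linearization.* Put $v_j=(f_j-\mathrm{id})/\sigma_j$ and $p_j=(\rho_j-1)/\sigma_j$. Let $(V_j,P_j,Q_j)$ be the unit vector in the direction $(v_j,p_j,1)$, and let $(\nu_x)$ now be its Young measure along a subsequence. For $x'=x+(1+t)\xi$,
$$|f_j(x')-f_j(x)|-\rho_j(x)=t+\sigma_j\big[\xi\cdot(v_j(x')-v_j(x))-p_j(x)\big]+O\big(\sigma_j^2|v_j(x')-v_j(x)|^2\big).$$
Multiply by $Q_j(x)Q_j(x')/\sigma_j$ and use (i) with $s_j=\sqrt{\sigma_j\eta_j}$. Since $\sigma_jv_j\to0$ in measure, independent draws at $x$ and $x+\xi$ satisfy
$$Q\,\xi\cdot V'=Q'(\xi\cdot V+P).\tag{4}$$

The set $X=\{x:\nu_x(Q>0)>0\}$ has positive measure by our normalization. If $x+\xi\in X$, integrating (4) over $\{Q'>0\}$ gives $\xi\cdot V+P=Q\,b(x,\xi)$ for a function $b$. An affine function is determined by its values on a subset of the sphere of positive measure. So if $x+\xi\in X$ for a positive measure of directions, then $\nu_x$ is a point mass with $Q>0$.

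It follows by symmetry that $1_X(x)=1_X(x+\xi)$ almost everywhere, so $X$ has full measure. Hence $(v_j,p_j)$ converges locally in measure to a pair $(v,p)$ with
$$\xi\cdot(v(x+\xi)-v(x))=p(x).$$
By symmetry $p$ is constant. Put $u=v-px$. The real numbers $t$ for which $\xi\cdot(u(x+t\xi)-u(x))=0$ almost everywhere form a closed group containing $1$. This group contains $\sqrt3$, since two unit equilateral triangles with a common side are infinitesimally rigid in their plane. So it is $\mathbb R$, and $u=b_0+Ax$ with $A$ skew.

Correcting by the similarity $x\mapsto\sigma_jb_0+e^{\sigma_j(A+pI)}x$ reduces the error in (3) to $o(\sigma_j)$ in measure. This contradicts the definition of $\sigma_j$. ∎

For a local diffeomorphism $F$, let $\operatorname{dis}F$ be the ratio of the largest to the smallest singular value of $\nabla F$, minus one. Fix a maximal $r$-separated set of *nodes* in $M$.

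**Lemma 6 (smoothing).** *Let an embedding have mean loss $L$, and let $2\zeta\le\eta\le c$. One can declare certain nodes broken so that the following holds. Let $\Omega$ be the set of points farther than $10r$ from all broken nodes. There are a smooth local diffeomorphism $F:\Omega\to\mathbb R^d$ and a function $h:M\to[0,1]$ such that:*

*(a) Within $Cr$ of each broken node, at least $ck$ sample points have $\ell_i>\eta/2$.*

*(b) $h=1$ within $20r$ of each broken node, and $\int_Mh\le C(L+\zeta)/\eta$.*

*(c) With $h'=\min(h,\eta)$, we have $\operatorname{dis}F\le Ch'$ and $|\nabla^2F|\le Ch'|\nabla F|/r$. If all $\rho_i=r$, the singular values of $\nabla F$ are $1+O(h')$.*

*Proof.* Divide each Voronoi cell of a $C\zeta r$-net of $M$ equally among the sample points it contains. By (S2), this gives $T:M\to\{1,\dots,n\}$ with $\operatorname{dist}(x,x_{T(x)})\le C\zeta r$ and $\operatorname{vol}T^{-1}(i)\asymp1/n$. Set $f=y_T$, $\rho=\rho_T$, and $\ell=\ell_T$.

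Take $R$ from Lemma 5 for a small $\kappa=\kappa(d)$, and let $c_1$ be a small constant. For a node $z$ put
$$\eta_z=\zeta+\min\big\{t\ge0:\operatorname{vol}\big(B(z,Rr)\cap\{\ell>t\}\big)\le c_1r^d\big\}.$$
Call $z$ broken if $\eta_z>\eta$. This gives (a). Where (b) does not prescribe $h$, let $h(x)$ be the largest $\eta_z$ with $\operatorname{dist}(x,z)\le2r$. Markov's inequality gives $\sum_z\eta_zr^d\le C(L+\zeta)$, which proves (b).

At an unbroken node use normal coordinates divided by $r$. These distort distances by $O(r^2)$. By (S1), the unfaithful pairs in $G=\{\ell\le\eta_z\}$ have measure $O(\eta_z)$. Lemma 5 gives an approximation $A_z$ to $f$ that is a similarity in these coordinates.

For nodes within distance $4r$, the coordinate change is an isometry up to $O(r^2)$ in $C^2$. Both approximations hold on a common set of measure at least $c$. Evaluating at a nondegenerate simplex in that set gives $A_z^{-1}A_{z'}=\mathrm{id}+O(\eta_z+\eta_{z'})$ in $C^2$, in these coordinates.

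Take $F=\sum\chi_zA_z$, where $(\chi_z)$ is a partition of unity at scale $r$ supported in the balls $B(z,2r)$. This gives (c), whose last assertion uses the second term of (3). ∎

## 4. The Strategy for Filling Holes

In this section $d\ge3$. Let $\mathcal Av$ be the trace-free symmetric part of $\nabla v$. Its kernel consists of the conformal Killing fields, which form the Lie algebra of the Möbius group of $\overline{\mathbb R}^d=\mathbb R^d\cup\{\infty\}$.

### 4.1. A Linear Estimate

For the full symmetric gradient, holes can be avoided by integrating along random segments [16]. This does not work directly for $\mathcal A$, which leaves stretching along a segment uncontrolled. We first integrate the twist around each segment. This loses one power of the radius, which Section 4.2 recovers.

**Lemma 7.** *Fix $\kappa\in(0,\frac12)$. Let $\Lambda\ge2$, let $H\subset B_\Lambda$ have at most $c\Lambda^{d-1}/\log\Lambda$ points, and put $\Omega=B_\Lambda\setminus\bigcup_{z\in H}\overline B(z,1)$. For $v\in C^2(\Omega;\mathbb R^d)$ set*
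$$\mu=\Lambda^{-d}\int_\Omega\big(|\mathcal Av|+\Lambda|\nabla\mathcal Av|\big).$$
*Then some conformal Killing field $a$ satisfies $|v-a|\le C\Lambda\mu$ on a set of measure at least $(1-\kappa)|B_\Lambda|$ lying in one component of $\Omega$. The constants depend only on $d$ and $\kappa$.*

*Proof.* Let $x,y$ be independent uniform points of $B_\Lambda$, and let $\xi=(y-x)/|y-x|$. We use the standard segment inequality $\mathbb E\int_{[x,y]}\psi\le C\Lambda^{1-d}\int\psi$ for $\psi\ge0$.

(i) *An algebraic fact.* Let $X$ be a field of $q$-forms, where $q\in\{1,2\}$. Suppose $|\xi\wedge(X(x)-X(y))|\le\beta$ on a set of good pairs of probability $1-\kappa'$, with $\kappa'$ small. We claim that
$$X(x)=X_0+x\wedge Y+O(\beta)\tag{5}$$
outside a fraction $C\kappa'$ of the ball, for constant forms $X_0,Y$.

Choose a well-shaped simplex of size comparable to $\Lambda$ whose edges are good and whose vertices each form good pairs with all but a fraction $C\kappa'$ of the points. Normalize its vertices to $0,e_1,\dots,e_d$, and subtract $X(0)$.

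If $\beta=0$, the edge conditions say that the linear interpolant $\hat X$ satisfies $x\wedge\hat X(x)=0$. Applying $\iota=\sum_i\partial_i\iota_{e_i}$ gives $(d-q+1)\hat X=x\wedge\iota\hat X$. An approximate solution of a fixed linear system is close to an exact one, so (5) holds at the vertices for every $\beta$. At a point forming good pairs with all vertices, the remainder $Z$ satisfies $e_i\wedge Z=O(\beta)$ for every $i$. Since $q<d$, we get $Z=O(\beta)$.

(ii) *Visibility.* Let $V$ consist of the points $x$ with
$$\#(H\cap B(x,t))\le c_1t^{d-1}/\log\Lambda\qquad\text{for all }2\le t\le4\Lambda.$$
For small $c_1$ we have $V\subset\Omega$. For $x\in V$, the fraction of $y$ with $[x,y]\not\subset\Omega$ is at most $C\sum_{z\in H}|x-z|^{1-d}\le1/10$.

By Vitali's lemma, $B_\Lambda\setminus V$ is covered by balls whose radii satisfy $\sum t_i^{d-1}\le C\,\#H\log\Lambda$. A random segment meets a ball of radius $t$ with probability $O((t/\Lambda)^{d-1})$. Thus $[x,y]\subset V$ with probability as close to one as we wish, provided $c$ is small.

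(iii) *The twist.* Let $W=dv$, viewing $v$ as a one-form, and write the symmetric gradient as $e=\mathcal Av+\lambda I$. The identity $\partial_lW_{ij}=2(\partial_ie_{jl}-\partial_je_{il})$ gives
$$\partial_\xi W=2\,d\lambda\wedge\xi+O(|\nabla\mathcal Av|).$$
Wedging with $\xi$ removes the first term. Hence, whenever $[x,y]\subset\Omega$,
$$|\xi\wedge(W(x)-W(y))|\le J(x,y):=C\int_{[x,y]\cap\Omega}|\nabla\mathcal Av|,\qquad \mathbb EJ\le C\mu.\tag{6}$$
By (i) and Markov's inequality, $W=W_0+x\wedge b+O(\mu)$ on nine tenths of the ball. Every form $W_0+x\wedge b$ is $da$ for a conformal Killing field $a$, which we subtract from $v$.

Each $x\in V$ now sees a set of points $y$, filling four fifths of the ball, on which $|W(y)|\le C\mu$. Since $d\ge3$, the average of $|\xi\wedge W(x)|$ over such a set is at least $c|W(x)|$. So (6) gives $|W(x)|\le C\mu+C\,\mathbb E_yJ(x,y)$, and therefore $\int_V|W|\le C\mu\Lambda^d$.

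(iv) *The field.* We have $|\xi\wedge\partial_\xi v|\le C(|W|+|\mathcal Av|)$. Integrating along segments in $V$ gives $|\xi\wedge(v(x)-v(y))|\le C\Lambda\mu$ with probability as close to one as needed. By (i), $v=v_0+\lambda_0x+O(\Lambda\mu)$ outside a fraction $\kappa$. All points so obtained are joined within $\Omega$ to one vertex of the simplex. ∎

### 4.2. Extension across the Holes

We use three facts, stated on the unit ball and applied after rescaling.

**(F1) Reshetnyak's stability theorem** ([17, Chapter 4, Theorem 4.1]; see also [18, Theorem 1.3]). If $\operatorname{dis}F\le\varepsilon\le c$, there is a Möbius map $\Psi$ such that $u=\Psi^{-1}F-\mathrm{id}$ satisfies $\|u\|_\infty+\|\nabla u\|_2\le C\varepsilon$.

**(F2) The Korn–Poincaré inequality** [17, 19]. For $u\in W^{1,1}$ there is a conformal Killing field $a$ with $\|u-a\|_1\le C\|\mathcal Au\|_1$.

**(F3) Comparison.** Let $\Psi_1,\Psi_2$ be Möbius maps. If $\Psi_1^{-1}F$ and $\Psi_2^{-1}F$ are within a small $\omega$ of the identity on a common set of measure at least $c$, then $\Psi_1^{-1}\Psi_2$ is within $C\omega$ of the identity in the Möbius group.

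To see (F3), choose $d+2$ points of the set whose null lifts $(1,x,|x|^2)$ form a well-conditioned basis. The Lorentz matrix of $\Psi_1^{-1}\Psi_2$ maps $O(\omega)$ perturbations of these vectors to positive multiples $\lambda_i$ of such perturbations. Preservation of inner products gives $\lambda_i\lambda_j=1+O(\omega)$ for $i\ne j$, and so $\lambda_i=1+O(\omega)$.

Fact (F1) is usually stated for maps into $\mathbb R^d$, which covers all maps omitting a value. It also holds for maps into $\overline{\mathbb R}^d$. Such a map omits a value on sufficiently small balls. If it does so on balls of radius $t$, then (F1) and (F3) make it close to a single Möbius map on balls of radius $2t$, where it again omits a value. Iterating this in smaller concentric balls and exhausting proves the claim.

**Theorem 8 (extension of nearly conformal maps).** *Let $0<\alpha<d-1$. There are $c,C$, depending only on $d$ and $\alpha$, with the following property. Let $N\ge1$, $\varepsilon\le c$, and let $E\subset\mathbb R^d$ have at most $cN^\alpha$ points. Suppose that, on $\{x\in B_{4N}:|x-z|>1\text{ for all }z\in E\}$, the map $F$ is a $C^2$ local diffeomorphism into $\mathbb R^d$ with*
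$$\operatorname{dis}F\le\varepsilon,\qquad|\nabla^2F|\le\varepsilon|\nabla F|.\tag{7}$$
*Then there is a $C^1$ local diffeomorphism $\tilde F:B_N\to\overline{\mathbb R}^d$ with $\operatorname{dis}\tilde F\le C\varepsilon$ that equals $F$ outside a closed set of volume at most $C(\#E)^{d/\alpha}$.*

*Proof.* Fix a small $\kappa=\kappa(d)$. We shall choose a large $\Lambda$, then a large $K$, and finally the bound on $\varepsilon$. Within the induction, unsubscripted constants do not depend on $\Lambda$ or $K$.

Put $\delta=\Lambda^{-\alpha}/2$. Consider balls $B(x,s)$ with $s\ge1$ and $B(x,4s)\subset B_{4N}$. The *load* of such a ball is
$$\phi=\frac{\#(E\cap B(x,4s))}{\delta s^\alpha}.$$
We prove the following statement by induction on $t$.

**P(t).** For every such ball with $s\le t$ and $\phi\le1$, some Möbius map $\Psi$ satisfies $|\Psi^{-1}F-\mathrm{id}|\le K\varepsilon s$ outside a fraction $\kappa$ of the ball.

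If $s\le\Lambda$ and $\phi\le1$, then $B(x,4s)$ misses $E$. So (F1) gives P($\Lambda$).

(i) *Filling.* Assume P($t$), and let $B(x,t)$ have load $\phi\le c_0$, a small constant. We use a Whitney construction, as is done for the full symmetric gradient in [20].

Put $E'=E\cap B(x,4t)$. Call $(z,s)$ *heavy* if $s\ge1$ and $\#(E'\cap B(z,4s))>\delta s^\alpha$. This forces $s<\phi^{1/\alpha}t$. Define the $1$-Lipschitz function
$$q(y)=\max\Big\{1,\ \sup_{(z,s)\text{ heavy}}(2s-|y-z|)\Big\}.$$
The pair $(y,q(y))$ is never heavy, since otherwise $q(y)\ge2q(y)$.

Choose a maximal family of points $y_i\in B(x,t)$ with disjoint balls $B(y_i,q_i/100)$, where $q_i=q(y_i)$. Take a partition of unity $(\chi_i)$ on $B(x,t)$, supported in the balls $B(y_i,q_i/10)$, with bounded overlap and $|\nabla\chi_i|\le C/q_i$.

If $q_i>1$, then $q_i\le t/2$ and $B(y_i,q_i)$ has load at most one. Let $\Psi_i$ be the map supplied by P($t$). If $q_i=1$, then $B(y_i,3)$ misses $E$, and we let $\Psi_i=F|_{B(y_i,1)}$. By (7), this is a similarity composed with a map that is $O(\varepsilon)$-close to the identity in $C^1$.

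By (F3), whenever two supports meet, $\Psi_i^{-1}\Psi_j$ is $O(K\varepsilon)$-close to the identity on $B(y_j,q_j/5)$ in the scale-invariant $C^1$ norm. For $y\in\operatorname{supp}\chi_j$, set $\tilde F(y)=\Psi_j(y')$, where $y'\in B(y,q_j/20)$ solves
$$\sum_i\chi_i(y)\,\Psi_i^{-1}\Psi_j(y')=y.$$
The contraction principle gives a unique solution, with $y'=y+O(K\varepsilon q_j)$. Uniqueness makes $\tilde F(y)$ independent of $j$. Implicit differentiation gives $\nabla y'=I+O(K\varepsilon)$, so $\operatorname{dis}\tilde F\le CK\varepsilon$.

We have $\tilde F=F$ outside the union $U$ of the supports with $q_i>1$. This set is covered by the balls $B(z,4s)$ with $(z,s)$ heavy. Any disjoint family of them has $\sum s^\alpha\le\phi t^\alpha$. Vitali's lemma gives
$$|U|\le C\phi^{d/\alpha}t^d.\tag{8}$$

(ii) *Improvement.* Rescale $B(x,t)$ to the unit ball and apply (F1) to write $\Psi^{-1}\tilde F=\mathrm{id}+u$. The pointwise bound $|\mathcal Au|\le C(\operatorname{dis}\tilde F+|\nabla u|^2)$ and (8) give
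$$\|\mathcal Au\|_1\le C\omega,\qquad\omega=\varepsilon+K\varepsilon\phi+K^2\varepsilon^2.$$
By (F2), $\|u-a\|_1\le C\omega$ for a conformal Killing field $a=O(K\varepsilon)$. Replacing $\Psi$ by $\Psi\exp(a)$ changes $u$ to $u-a+O(K^2\varepsilon^2)$. In the original scale, Markov's inequality and (8) yield
$$|\Psi^{-1}F-\mathrm{id}|\le\begin{cases}C\omega t&\text{outside a fraction }\kappa\text{ of }B(x,t),\\ CK\varepsilon t&\text{outside a fraction }C\phi\text{ of }B(x,t).\end{cases}\tag{9}$$

(iii) *The inductive step.* Assume P($t$), and let $B$ be a ball of radius $\Lambda t$ and load at most one. Measure lengths in units of $t$, keeping the original values of the loads. Let $z$ range over a maximal $\frac1{10}$-separated subset of $B$. The loads of the balls $B(z,1)$ satisfy $\sum\phi_z\le C\Lambda^\alpha$. Thus $H=\{z:\phi_z>c_0\}$ satisfies the hypothesis of Lemma 7 when $\Lambda$ is large.

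For $z\notin H$ take $\Psi_z$ and $\omega_z$ from (9). Join two such points when their distance is at most $\frac12$. In each component of this graph choose one of the maps as a reference $\Psi$. By (F3), $\Psi^{-1}\Psi_z=\exp(a_z)$ with $a_z=O_\Lambda(K\varepsilon)$. For joined points,
$$\|a_z-a_{z'}\|_{C^2(B(z,1))}\le C(\omega_z+\omega_{z'})+C_\Lambda K^2\varepsilon^2.$$

On $\Omega=B\setminus\bigcup_{z\in H}\overline B(z,1)$ put $v=\sum\chi_za_z$, using a partition of unity supported in the balls $B(z,\frac15)$. Each component of $\Omega$ uses a single reference map. Since $\mathcal Aa_z=0$,
$$\Lambda^{-d}\int_\Omega\big(|\mathcal Av|+|\nabla\mathcal Av|\big)\le\bar\omega:=C\varepsilon+CK\varepsilon\Lambda^{\alpha-d}+C_\Lambda K^2\varepsilon^2.$$
Lemma 7 gives $|v-a|\le C\Lambda^2\bar\omega$ outside a fraction $\kappa/2$ of $B$, within one component. In particular $a=O_\Lambda(K\varepsilon)$.

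Discard also the exceptional sets in the second line of (9). They occupy a fraction $C\Lambda^{\alpha-d}\le\kappa/2$. At the remaining points,
$$\frac1\Lambda\big|(\Psi\exp a)^{-1}F-\mathrm{id}\big|\le C\Lambda\varepsilon+CK\varepsilon\big(\Lambda^{\alpha-(d-1)}+\Lambda^{-1}\big)+C_\Lambda K^2\varepsilon^2.$$
Because $\alpha<d-1$, we can choose $\Lambda$ so that the middle term is at most $K\varepsilon/3$. We then choose $K$, and finally the bound on $\varepsilon$, so that each of the other terms is at most $K\varepsilon/3$. Applying this at all scales up to $t$ proves P($\Lambda t$).

Thus P($t$) holds for all $t$. Step (i), applied to $B_N$, proves the theorem. ∎

## 5. Lower Bound Results

### 5.1. Weyl and Cotton Cases

*Proof of the lower bound in Theorem 1.* (i) Fix a closed ball $M_0\subset M$ on which the relevant tensor does not vanish. Around each $p\in M_0$ there are coordinates, with uniform bounds, in which
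$$g=e^{2\sigma}\big(I+P(x)+O(|x|^{m+1})\big),\qquad\sigma(0)=0,$$
where $P$ is a homogeneous polynomial of degree $m$. For $m=2$ these are normal coordinates, and for $m=3$ they are the coordinates in (2).

Let $\mathcal W$ be the linearization of the Weyl or Cotton tensor at the Euclidean metric. It is a homogeneous differential operator of order $m$ with constant coefficients. The constant $\mathcal WP$ is the tensor at $p$, so $|\mathcal WP|\ge c$. By conformal and diffeomorphism invariance, $\mathcal W$ annihilates all tensors of the form $\nabla u+\nabla u^T+\psi I$, also in the sense of distributions.

(ii) Given any embedding, apply Lemma 6 with $\eta=2\varepsilon$. Put
$$w=(A\varepsilon)^{1/m},\qquad N=\frac w{20r},\qquad\alpha=d-1-\gamma,$$
where $A$ is a large constant. We claim that $B(p,10w)$ contains more than $c'N^\alpha$ broken nodes, for a small constant $c'$.

Suppose not. In the coordinates of (i), divided by $20r$, the map $F$ satisfies (7) with $Cw^m$ in place of $\varepsilon$. Apply Theorem 8, rescale $B_N$ to the unit ball, and use (F1). We obtain $\Psi^{-1}\tilde F=\mathrm{id}+u$ with $\|\nabla u\|_2\le Cw^m$. Moreover $\tilde F=F$ outside a set $U$ with $|U|\le Cc'$.

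Outside $U$, the distortion relative to $g$ is $O(\varepsilon)$. Hence, for a scalar function $\psi$,
$$(I+\nabla u)^T(I+\nabla u)=(1+\psi)(I+w^mP+e),\qquad|e|\le C(\varepsilon+w^{m+1}+w^m1_U).$$
Taking traces gives $|\psi|\le C(|\nabla u|+|\nabla u|^2+w^m)$. Expanding and integrating, we find
$$\big\|\nabla u+\nabla u^T-\psi I-w^mP\big\|_1\le C(\varepsilon+w^{m+1}+c'w^m).$$
Apply $\mathcal W$ to the tensor on the left and test against a fixed bump function of integral one. After division by $w^m$, this gives $c\le C(A^{-1}+w+c')$, with constants independent of $A$ and $c'$. This is false when $A$ is large and $c'$ and $\varepsilon$ are small, which proves the claim.

(iii) There are at least $cw^{-d}$ disjoint balls $B(p,10w)$ centered in $M_0$. By Lemma 6(a) and bounded overlap, the number of points with $\ell_i>\varepsilon$ is at least
$$c\,w^{-d}N^\alpha k\ge c\,nN^{-1-\gamma}\ge c\,n\big(r\varepsilon^{-1/m}\big)^{1+\gamma}.\qquad∎$$

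### 5.2. General Case

*Proof of the lower bound in Theorem 2.* Suppose $L+\zeta\le\theta r$ for a small constant $\theta$. Apply Lemma 6 with $\eta$ a small constant. Put $\Delta=\operatorname{diam}M$, and let $\lambda$ be the operator norm of $\nabla F$.

Call a unit-speed geodesic $\Gamma$ of length $20\Delta$ *good* if $\int_\Gamma h\le\sqrt\theta\,r$. The geodesic flow preserves Liouville measure, so a random geodesic is good with probability $1-O(\sqrt\theta)$. A good geodesic stays in $\Omega$ by Lemma 6(b). By Lemma 6(c) and Gronwall's inequality, $\nabla F$ along it differs from the parallel transport of its initial value by at most $\lambda(\Gamma(0))/10$. Thus
$$\frac12\le\frac{\lambda(\Gamma(t))}{\lambda(\Gamma(0))}\le2,\qquad\frac t2\le\frac{|F(\Gamma(t))-F(\Gamma(0))|}{\lambda(\Gamma(0))}\le2t.\tag{10}$$

Choose a point $p$ from which all but a fraction $O(\sqrt\theta)$ of the directions are good. The exponential map has bounded Jacobian on vectors of length at most $\Delta$. So good geodesics from $p$ reach, within time $\Delta$, a set $G$ containing nine tenths of the volume. On $G$ we have $\lambda\ge\lambda(p)/2$ and $|F-F(p)|\le2\Delta\lambda(p)$.

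Both endpoints of a random geodesic are uniform, so some good geodesic has both ends in $G$. Their images are at most $4\Delta\lambda(p)$ apart. By (10) they are at least $5\Delta\lambda(p)$ apart, a contradiction. ∎

### 5.3. Common Radius Case

*Proof of the lower bounds in Theorem 4.* The flat case follows from Theorem 2. Let $M$ be nonflat. A zero radius gives loss $1/2$, so we may rescale the embedding to make $\rho_i=r$. Put $w=r^{1/3}$ and suppose $L+\zeta\le\theta w^2$. Apply Lemma 6, choosing first $\eta$ and then $\theta$ sufficiently small.

By averaging, there is a point $p$ such that the mean of $h$ on $B(p,10w)$ is at most $C\theta w^2/\eta$, and $|\sec(e_1,e_2)|\ge c$ for some orthonormal basis $(e_i)$ at $p$.

(i) We claim that, for all but an arbitrarily small fixed fraction of the pairs in $B(p,w)$,
$$|F(x)-F(x')|=\operatorname{dist}(x,x')+O(\sqrt\theta\,w^3).\tag{11}$$
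Call a curve *good* if it starts where $h<1$ and the integral of $h$ along it is at most $\sqrt\theta\,r=\sqrt\theta\,w^3$. A good curve cannot reach $\partial\Omega$, and $F$ changes its length by $O(\sqrt\theta\,w^3)$. By the segment inequality, the geodesic between a random pair is good with probability $1-O(\sqrt\theta/\eta)$. This gives the upper bound in (11).

For the lower bound we lift straight segments, as in [21]. Take $x\in B(p,w)$ and $v\in B_{3w}$ uniformly. Lift $t\mapsto F(x)+tv$ from $x$, until $t=1$ or until the lift reaches $\partial\Omega$. The lift follows the vector field $(\nabla F)^{-1}v$. Its flow preserves the pullback of Lebesgue measure, which is comparable to the volume of $M$. Hence the expected integral of $h$ is $O(\theta r/\eta)$, and the lift is complete and good with probability $1-O(\sqrt\theta/\eta)$.

The endpoint $x'$ of a good lift satisfies $F(x')-F(x)=v$ and $\operatorname{dist}(x,x')\le|v|+O(\sqrt\theta\,w^3)$. For fixed $x$, the map $v\mapsto x'$ is injective and has Jacobian $1+O(\eta)$. On average over $x$, the good endpoints therefore fill all but a fraction $O(\eta+\sqrt\theta/\eta+w^2)$ of $B(x,3w)$. This ball contains $B(p,w)$, which proves (11).

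(ii) Choose $d+2$ points $p_i=\exp_p(wa_i)$ that satisfy (11) pairwise, with the $a_i$ in small fixed neighborhoods of
$$e_1/2,\ -e_1/2,\ e_2/2,\ -e_2/2,\ e_3/2,\ \dots,\ e_d/2.$$
They have an affine dependence $\sum b_i=0$, $\sum b_ia_i=0$, with $b$ close to $(1,1,-1,-1,0,\dots,0)$. Recall the expansion
$$\operatorname{dist}(p_i,p_j)^2=w^2|a_i-a_j|^2-\frac{w^4}3\operatorname{Rm}(a_i,a_j,a_j,a_i)+O(w^5).$$
The sum $\sum_{i,j}b_ib_j\operatorname{Rm}(a_i,a_j,a_j,a_i)$ is close to $-\frac12\sec(e_1,e_2)$. Together with (11), this gives
$$2\Big|\sum_ib_iF(p_i)\Big|^2=\Big|\sum_{i,j}b_ib_j|F(p_i)-F(p_j)|^2\Big|\ge cw^4.$$

On the other hand, $|F(p_i)-F(p_j)|=w|a_i-a_j|+O(w^3)$. Trilateration from a nondegenerate simplex shows that $F(p_i)=wa_i+O(w^3)$ after a rigid motion. The left side is therefore $O(w^6)$, a contradiction. ∎

## 6. Discussion

On the sphere used in the experiments of [3], the optimal mean loss has order $(k/n)^{1/2}$ with adaptive radii and order $(k/n)^{1/3}$ with a common radius. Allowing the scale of an embedding to vary thus improves the exponent.

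When $m<\infty$, the proof also locates the damage. Every ball of radius $C\varepsilon^{1/m}$ centered in $M_0$ contains points with $\ell_i>\varepsilon$. The errors cannot be confined to a fixed set of seams.

Several questions remain open. We have not removed $\gamma$ from Theorem 1. For $m<\infty$, the exponent of $\varepsilon^*$ is determined, but the mean loss $L^*$ is only placed between $cr$ and $Cr^{m/(m+1)}$. The upper bounds for $m=3$ and $m=\infty$ use charts of $M$, and we give no data-driven algorithm for them. We also treat only noiseless uniform samples, and the compactness argument in Lemma 5 gives no explicit constants.

## 7. Conclusion

The number of neighbors that an embedding in the intrinsic dimension can preserve is governed by conformal curvature, with exactly three exponents: $1$, $3/4$, and $2/3$. When the Weyl tensor is nonzero, or when a nonflat manifold must be represented with a common retrieval radius, a landmark method with nearly linear running time already achieves the best exponent.

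## References

[1] J. B. Tenenbaum, V. de Silva, and J. C. Langford, "A global geometric framework for nonlinear dimensionality reduction," *Science*, vol. 290, 2000.

[2] V. de Silva and J. B. Tenenbaum, "Sparse multidimensional scaling using landmark points," Tech. Rep., Stanford University, 2004.

[3] D. Liang, C. Qiao, and Z. Xu, "Enhancing both efficiency and representational capability of Isomap by extensive landmark selection," *Mathematical Problems in Engineering*, Article ID 241436, 2015.

[4] J. A. Lee and M. Verleysen, "Nonlinear dimensionality reduction of data manifolds with essential loops," *Neurocomputing*, vol. 67, 2005.

[5] J. Venna and S. Kaski, "Local multidimensional scaling," *Neural Networks*, vol. 19, 2006.

[6] E. Arias-Castro, A. Javanmard, and B. Pelletier, "Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning," *Journal of Machine Learning Research*, vol. 21, 2020.

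[7] E. Arias-Castro and P. A. Chau, "Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting," arXiv:2011.12478.

[8] E. Arias-Castro, "Some theory for ordinal embedding," *Bernoulli*, vol. 23, 2017.

[9] K. Y. C. Lui, G. W. Ding, R. Huang, and R. J. McCann, "Dimensionality reduction has quantifiable imperfections: two geometric bounds," *NeurIPS*, 2018.

[10] X. Zhang and K. Mueller, "Understanding differentiable embeddings through differential and integral geometry," arXiv:2608.06809.

[11] J. Milnor, "A problem in cartography," *American Mathematical Monthly*, vol. 76, 1969.

[12] N. Sharp and K. Crane, "Variational surface cutting," *ACM Transactions on Graphics*, vol. 37, 2018.

[13] L. Chen and A. Buja, "Local multidimensional scaling for nonlinear dimension reduction, graph drawing, and proximity analysis," *Journal of the American Statistical Association*, vol. 104, 2009.

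[14] S. Har-Peled and M. Mendel, "Fast construction of nets in low-dimensional metrics and their applications," *SIAM Journal on Computing*, vol. 35, 2006.

[15] A. Tyszka, "Discrete versions of the Beckman–Quarles theorem," *Aequationes Mathematicae*, vol. 59, 2000.

[16] A. Chambolle, S. Conti, and G. Francfort, "Korn–Poincaré inequalities for functions with a small jump set," *Indiana University Mathematics Journal*, vol. 65, 2016.

[17] Yu. G. Reshetnyak, *Stability Theorems in Geometry and Analysis*, Kluwer, 1994.

[18] Y. R.-Y. Zhang, "A sharp stability inequality of Liouville's theorem for quasiregular mappings on bounded domains," arXiv:2609.24041.

[19] D. Breit, L. Diening, and F. Gmeineder, "On the trace operator for functions of bounded $\mathbb A$-variation," *Analysis & PDE*, vol. 13, 2020.

[20] A. Chambolle, S. Conti, and F. Iurlano, "Approximation of functions with small jump sets and existence of strong minimizers of Griffith's energy," *Journal de Mathématiques Pures et Appliquées*, vol. 128, 2019.

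[21] F. John, "On quasi-isometric mappings, I," *Communications on Pure and Applied Mathematics*, vol. 21, 1968.
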